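# Minimax Rates for Regression with Short Sufficient Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of features is sufficient for a function $f$ at an instance $x$ if fixing these features determines $f(x)$. We study what short Sufficient Explanations imply for estimation, when $f$ is a $\beta$-smooth function on $[0,1]^p$ observed at $n$ random points with sub-Gaussian noise. Fix $\beta$ and $k\ge2$, and suppose that every instance has an explanation of size at most $k$, with no restriction on how it varies between instances. For $\log p\le n$, we prove that the minimax squared risk, in the worst case over feature distributions, is of order
$$n^{-2\beta/(2\beta+k)}+(\log p/n)^{2\beta/(2\beta+k-1)}.$$
If the conditional density of each feature given the others is bounded above and below, probabilistic explanations can be recovered at this rate too. Under the same density condition, we give an estimator that competes with the best dyadic rule of bounded size at a random instance, for any bounded $f$. For smooth $f$, it attains the $k$-dimensional rate, up to logarithms, on the instances that have an explanation of size $k$, even if the others have none. In that setting, with standard Gaussian noise and $p$ above a constant, finding the explanation is harder than predicting: the optimal exponent is $2\beta/(4\beta+k)$.

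## 1 Introduction

Anchors [Ribeiro et al., 2018], instance-wise feature selection [Chen et al., 2018] and Sufficient Explanations [Wang et al., 2021] share a premise. A function may involve many features overall, while each of its values is settled by a few.

Amoukou and Brunel [2022] brought this premise to regression with continuous features, using only a sample. They estimate Sufficient Explanations with a Random Forest, extend them to rules, and merge the rules into a global model that predicts well in their experiments. Their theorem gives consistency of a conditional distribution function, in fixed dimension and without a rate. This leaves a basic question open. *If a regression function has short explanations, how many observations are needed to learn the function and its explanations?*

There are $\binom pk$ candidate explanations of size $k$, and the definition bounds neither the number that occur nor the shape of the regions where they hold. We show that no such bound is needed. The main result, Theorem 4.4, is the exact minimax rate for smooth functions that have an explanation of fixed size $k\ge2$ everywhere. The upper bound holds for every feature distribution. When $\log p\le n^{1/(2\beta+k)}$, the rate is the same as if a single known set of $k$ features explained all instances.

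We then drop the requirement that all instances be explainable. Theorem 4.6 is an instance-wise oracle inequality for any bounded regressor. The table lists the squared accuracies that we obtain for $\beta$-smooth functions, with $k$ and $\beta$ fixed.

| Explanations of size $k$ | Task | Rate | Result |
|---|---|---|---|
| everywhere | prediction | $\psi_n=n^{-\frac{2\beta}{2\beta+k}}+(\frac{\log p}n)^{\frac{2\beta}{2\beta+k-1}}$ | 4.4 |
| everywhere | explanation | at most $\psi_n$ | 4.5 |
| at some instances | prediction, averaged over these | $n^{-2\beta/(2\beta+k)}$ | 4.7 |
| at some instances | prediction at a prescribed one | $n^{-2\beta/(2\beta+2k)}$ | 4.8 |
| at some instances | explanation | $n^{-2\beta/(4\beta+k)}$ | 4.9 |

The first row is sharp up to constants. The last three are sharp up to logarithms of $n$ and $p$, for $p$ above a constant. All rows but the first assume conditional densities bounded above and below. The fourth needs a flatness condition when $\beta>1$, and the fifth assumes standard Gaussian noise.

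Finally, for $\beta\le1$ and $k$ large in terms of $\alpha$, we show that forests of $O(n^\alpha)$ axis-aligned trees with constant leaves cannot attain $\psi_n$.

## 2 Motivations and Related works

Sparse nonparametric regression usually assumes that the same $k$ features matter everywhere [Lafferty and Wasserman, 2008]. The minimax rate is then that of Stone [1982] plus $k\log(p/k)/n$ [Yang and Tokdar, 2015]. Sparsity in a neighborhood of almost every point is not an adequate local substitute. A sum of signed pyramids on a grid depends locally on one feature almost everywhere, yet such sums give the usual $p$-dimensional lower bound for Lipschitz functions.

The closest statistical results concern trees. Following the oracle approach of Donoho [1997], Xu et al. [2026] compare empirical risk minimization with the best tree having a given number of leaves. They derive minimax rates for functions that are sparse and smooth on the cells of a tree partition. Jeong and Ročková [2023] study Bayesian forests on related piecewise classes. We assume no partition, and Theorem 5.1 shows that comparison with the best piecewise constant tree cannot give our rate for large $k$.

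Guarantees for Sufficient Explanations mostly concern computation. Wäldchen et al. [2021] prove hardness results. Blanc et al. [2021] find explanations by querying a Boolean model under the uniform distribution. Here neither the function nor the feature distribution is available.

Our proofs adapt several known ideas. Theorem 4.3 combines the sunflower argument of Erdős and Rado [1960] with the intersection property of certificates [Buhrman and de Wolf, 2002]. The estimator of Section 4.3 uses the specialists of Freund et al. [1997], which Tosh and Hsu [2022] also use to control risk on overlapping groups. To pass from groups to instances, we prove a covering inequality inspired by the decision list compression of Lovett et al. [2021]. Ours allows dependent features and intervals at several scales.

## 3 Sufficient Explanations and Rules for Regression

We observe $n\ge4$ independent copies $(X^i,Y^i)$ of $(X,Y)$, where $X\in[0,1]^p$, $Y=f(X)+\xi$ and $|f|\le1$. The law of $X$ is the *design*. The instance $X$ to be explained is independent of the sample. We apply the definitions of Amoukou and Brunel [2022] to the pair $(X,f(X))$.

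**Definition 3.1 (Same Decision Probability).** For $S\subset[p]$ and $t\ge0$,
$$SDP_S(x,t)=P\big((f(X)-f(x))^2\le t\mid X_S=x_S\big).$$

**Definition 3.2 (Explanation size).** The set $S$ is *sufficient* at $x$ if $f(z)=f(x)$ whenever $z_S=x_S$. The smallest size of a sufficient set is $k_f(x)$. For $\pi\in(0,1)$, an estimate $\hat S(x)$ *succeeds at level* $(t,\pi)$ if
$$|\hat S(x)|\le k_f(x)\qquad\text{and}\qquad SDP_{\hat S(x)}(x,t)\ge\pi .$$

For continuous $f$ and a positive density, sufficiency means $SDP_S(x,0)=1$. The family of sufficient sets therefore determines the Minimal Sufficient Explanations and the Local eXplanatory Importance (LXI) at $t=0$, $\pi=1$.

**Definition 3.3 (Smooth and explainable functions).** Let $\beta>0$ and $d=\lceil\beta\rceil-1$. The class $\mathcal H^\beta$ consists of the $C^d$ functions whose derivatives of order at most $d$ are bounded by 1 and satisfy
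$$|\partial^\nu f(x)-\partial^\nu f(z)|\le\sum_j|x_j-z_j|^{\beta-d}\qquad(|\nu|=d).$$
We set $\mathcal F_k^\beta=\{f\in\mathcal H^\beta: k_f(x)\le k\text{ for all }x\}$.

We call $S$ *flat* at $x$ if it is sufficient at $x$ for every $\partial^\nu f$ with $|\nu|\le d$ and $\nu$ supported on $S$. For $\beta\le1$ this is the same as sufficiency. In general, the two notions agree at almost every $x$ (Lemma A.1).

**Definition 3.4 (Boxes and rules).** A *box* is a set $L=\{x:x_j\in I_j\text{ for }j\in S\}$, where the $I_j$ are dyadic intervals of length at most $1/2$. Endpoints are assigned so that the intervals of each length partition $[0,1]$. The box has features $S$, size $|L|=|S|$ and volume $\mathrm{vol}(L)=\prod_{j\in S}|I_j|$. It is an *$h$-box* if all the $I_j$ have length $h$. The whole cube is the box of size 0. A *rule* is a pair $(L,g)$, where $g$ is a polynomial in the features of $L$.

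We write $\|g\|_L^2=E[g(X)^2\mathbf 1_L(X)]$, omit $L$ when it is the cube, and put $\delta_n=\log(np)/n$. Constants $c,C>0$ depend only on the fixed parameters $k,\beta,B,s,q,\pi$ that occur in a statement. They never depend on $n$ or $p$.

## 4 Prediction and Explanation via Local Rules

### 4.1 Assumptions

**Assumption 4.1.** $E[e^{\lambda\xi}\mid X]\le e^{\lambda^2/2}$ for all real $\lambda$.

This is in force throughout. It covers standard Gaussian noise, labels in $\{-1,1\}$, and noiseless predictions of a model.

**Assumption 4.2.** The design has a positive density $\mu$, and for some $B>1$ we have $1/B\le\mu(x_j\mid x_{-j})\le B$ for all $j$ and $x$.

This is used only where stated. It holds for products of densities with values in $[1/B,B]$, and for arbitrary mixtures of such products. All pairs of features may thus be correlated, and the joint density may be exponentially large or small in $p$.

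The *reference model*, used for the minimax lower bounds, has the uniform design and independent noise $\xi\sim\mathcal N(0,1)$.

### 4.2 Regressors that are explainable everywhere

Our first result says that the local explanations always fit into a short global list.

**Theorem 4.3.** Let $f\in\mathcal F_k^\beta$ and let $h\le1/2$ be a power of two. The cube is covered by at most $2(k^2/h)^k$ $h$-boxes of size at most $k$. On each of them, $f$ is uniformly within $Ch^\beta$ of a polynomial of degree at most $d$ in the features of the box.

The number of boxes has the same order as for a function of $k$ variables. Only $O(h^{-(k-1)})$ feature names are needed to describe them, which accounts for the second term below.

**Theorem 4.4.** Let $2\le k\le p$ and $\log p\le n$, and put
$$\psi_n=n^{-2\beta/(2\beta+k)}+(\log p/n)^{2\beta/(2\beta+k-1)}.$$
There is an estimator $\tilde f$ with values in $\mathcal F_k^\beta$ such that, for every design,
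$$\sup_{f\in\mathcal F_k^\beta}E\|\tilde f-f\|^2\le C\psi_n .$$
In the reference model, every estimator has risk at least $c\psi_n$ for some $f\in\mathcal F_k^\beta$.

To recover explanations, let $W$ be uniform on the cube and set
$$\Delta_f(S,x)=\big(E[(f(x_S,W_{\bar S})-f(x))^2]\big)^{1/2},\qquad \hat{\mathcal S}_\tau(x)=\{S:\Delta_{\tilde f}(S,x)\le\tau\}.$$
The set $S$ is sufficient exactly when $\Delta_f(S,x)=0$. Computing $\hat{\mathcal S}_\tau$ requires no estimate of the design. Let $\gamma_f(x)$ be the smallest positive value of $\Delta_f(\cdot,x)$, or $\infty$ if there is none.

**Theorem 4.5.** Under the conditions of Theorem 4.4 and Assumption 4.2, the following hold for every $f\in\mathcal F_k^\beta$.

1. $E\max_{S\subset[p]}|\Delta_{\tilde f}(S,X)-\Delta_f(S,X)|^2\le C\psi_n$.
2. For $t>0$ and $\tau^2=(1-\pi)t/(4B^k)$, a smallest member of $\hat{\mathcal S}_\tau(X)$ succeeds at level $(t,\pi)$ with probability at least $1-C\psi_n/t$.
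3. For $\tau>0$, the family $\hat{\mathcal S}_\tau(X)$ equals the family of sufficient sets at $X$ with probability at least $1-C\psi_n/\tau^2-P(\gamma_f(X)\le2\tau)$.

The maximum in the first item is over all $2^p$ subsets. For fixed $f$, $p$ and design, the third item with $\tau=\psi_n^{1/4}$ gives exact recovery of the Minimal Sufficient Explanations and the LXI, with probability tending to one.

### 4.3 An instance-wise oracle inequality for any regressor

Fix a maximal size $s$ and a degree $q$. Let $\mathcal R$ be the set of rules $(L,g)$ such that:

- $|L|\le s$ and $\mathrm{vol}(L)\ge1/n$;
- $g$ has degree at most $q$, and $|g|\le2$ on $L$;
- the coefficients of $g$ lie in $n^{-1}\mathbb Z$ when each $I_j$ is rescaled to $[0,1]$.

Its cardinality satisfies $N\le n^Cp^s$. Start from the weights $w_1(L,g)=1/N$, and for $i=1,\dots,n$ set
$$\hat f_i(x)=\frac{\sum_{\mathcal R}w_i(L,g)\mathbf 1_L(x)g(x)}{\sum_{\mathcal R}w_i(L,g)\mathbf 1_L(x)},$$
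$$w_{i+1}(L,g)=w_i(L,g)\exp\Big(\tfrac1{50}\mathbf 1_L(X^i)\big[(Y^i-\hat f_i(X^i))^2-(Y^i-g(X^i))^2\big]\Big).$$
The estimator is $\hat f=n^{-1}\sum_i\hat f_i$. It takes $O(nN)$ operations to train and to evaluate.

We compare $\hat f$ with an oracle that picks the best rule separately for each instance. With $J=\lceil\log_2n\rceil$ and $\kappa=2BJ^2$, its risk is
$$\rho(x)=\min_{(L,g)\in\mathcal R:\ x\in L}\ \kappa^{|L|}\,\frac{\|f-g\|_L^2+50\log N/n}{\mathrm{vol}(L)} .$$
Up to logarithms, this is the bias-variance bound of a local fit, optimized at $x$ over the features and their bandwidths. The bias is a mean square, so the rule need only be approximately sufficient.

**Theorem 4.6.** Under Assumption 4.2, for every measurable $f$ with $|f|\le1$,
$$E\left[\frac{(\hat f(X)-f(X))^2}{\rho(X)}\right]\le2 .$$

**Corollary 4.7.** Under Assumption 4.2, for all $1\le k\le s$, $\beta\le q+1$ and $f\in\mathcal H^\beta$,
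$$E\big[(\hat f(X)-f(X))^2\mathbf 1\{k_f(X)\le k\}\big]\le C(\log n)^{2k}\,\delta_n^{2\beta/(2\beta+k)} .$$

The estimator does not know $k$, $\beta$, $B$, or which instances are explainable. The exponent is optimal by the lower bound of Stone [1982].

Some condition on the design is necessary here. Let $X$ be uniform on the basis vectors $e_1,\dots,e_p$, with $p\ge2n$ and $\xi=0$. Choose a sign $\zeta$ and a set $V\subset[p]$ uniformly, and let $f(x)=\zeta\big(\frac12-\prod_{j\in V}(1-x_j)\big)\in\mathcal H^\beta$. For $j\in V$ we have $k_f(e_j)\le1$ and $f(e_j)=\zeta/2$. If $e_j$ has not been observed, the pair $(\zeta,\mathbf 1_{j\in V})$ is still uniform given the sample. For every estimator, the left side of Corollary 4.7 therefore averages at least $1/16$.

### 4.4 Two harder tasks

Corollary 4.7 averages over instances. At a prescribed instance, the effective dimension doubles.

**Theorem 4.8.** Let $p\ge2k\ge2$ and fix $x$. Consider the functions $f\in\mathcal H^\beta$ that have a flat set of size at most $k$ at $x$. Under Assumption 4.2, some estimator of $f(x)$ has mean squared error at most $C\delta_n^{2\beta/(2\beta+2k)}$ on this class. In the reference model, every estimator has worst-case error at least $cn^{-2\beta/(2\beta+2k)}$.

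To find an explanation, one must also distinguish noise from small effects of the omitted features. Say that $\hat S$ *fails* if $k_f(X)\le k$ and $\hat S(X)$ does not succeed at level $(t,\pi)$.

**Theorem 4.9.** Let $k\ge1$ and $\pi\in(0,1)$, and let $\xi\sim\mathcal N(0,1)$ be independent of $X$.

1. Under Assumption 4.2, there is an estimator which, for all $f\in\mathcal H^\beta$ and $t\ge C\delta_n^{2\beta/(4\beta+k)}$, fails with probability at most
$$C(\log n)^{2k}\,\delta_n^{\frac{2\beta}{2\beta+k}-\frac{2\beta}{4\beta+k}} .$$
2. In the reference model, let $p\ge2k+\lceil3(4\beta+k)\rceil$ and $t\le cn^{-2\beta/(4\beta+k)}$. Every estimator fails with probability at least $c$ for some $f\in\mathcal H^\beta$, even if it is told $f(X)$.

The bound in the first item tends to zero if $\log p\le n^a$ for some fixed $a<1$.

## 5 Comparison with Forests

**A model with a switch.** Amoukou and Brunel test their method on a discontinuous model, whose analogue on the cube is
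$$f(x)=\tfrac12(x_1+x_2)\mathbf 1_{x_5\le\theta}+\tfrac12(x_3+x_4)\mathbf 1_{x_5>\theta}.$$
Outside a strip of width at most $8/n$, the cube splits into $O(\log n)$ boxes of size 3 and volume at least $1/n$ on which $f$ is linear. Summing Lemma A.4 over these boxes shows that $\hat f$, with $s\ge3$ and $q\ge1$, has risk $O(\delta_n\log n)$ under Assumption 4.2.

**A limit of forests.** Theorem 4.3 uses $O(h^{-k})$ overlapping rules. A sum of trees may need a far larger number of leaves.

**Theorem 5.1.** Let $\beta\le1$, $K=\lfloor(k+1)^2/4\rfloor$ and $p\ge K$, and let the design be uniform. For every $M\ge1$ there is $f\in\mathcal F_k^\beta$ such that
$$\|f-g\|^2\ge cM^{-2\beta/K}$$
for every linear combination $g$ of $M$ indicators of axis-parallel rectangles.

The theory of Amoukou and Brunel allows $O(n^\alpha)$ trees, each with at most $n$ constant leaves. Whatever its splitting rule, such a forest has worst-case risk of order at least $n^{-2\beta(1+\alpha)/K}$. For fixed $p$, this is polynomially slower than $\psi_n$ once $K>(1+\alpha)(2\beta+k)$. For Lipschitz functions and a bounded number of trees, $k=5$ is enough.

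## 6 Conclusion

For smooth regressors that are explainable everywhere, the size of the explanations acts as the dimension of the problem, under every design. Under Assumption 4.2, the same holds up to logarithms on the explainable part of any smooth regressor.

The results are statistical. The estimator $\tilde f$ searches a large net, and $\hat f$ enumerates subsets of size $s$. The constants grow quickly with $k$, and the logarithms are not optimized. Assumption 4.2 excludes correlated Gaussian designs, and we do not know whether the rate in Theorem 4.5 is optimal for finding explanations.

## References

- S. I. Amoukou and N. J-B. Brunel. Consistent sufficient explanations and minimal local rules for explaining any classifier or regressor. *NeurIPS*, 2022. arXiv:2111.04658.
- G. Blanc, J. Lange and L.-Y. Tan. Provably efficient, succinct, and precise explanations. *NeurIPS*, 2021.
- H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoret. Comput. Sci.*, 2002.
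- J. Chen, L. Song, M. Wainwright and M. Jordan. Learning to explain. *ICML*, 2018.
- D. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.*, 1997.
- P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.
- Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 2008.
- Y. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 2010.
- S. Jeong and V. Ročková. The art of BART. *JMLR*, 2023.
- J. Lafferty and L. Wasserman. Rodeo: sparse, greedy nonparametric regression. *Ann. Statist.*, 2008.
- S. Lovett, K. Wu and J. Zhang. Decision list compression by mild random restrictions. *J. ACM*, 2021.
- M. T. Ribeiro, S. Singh and C. Guestrin. Anchors. *AAAI*, 2018.
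- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- S. Wäldchen, J. Macdonald, S. Hauch and G. Kutyniok. The computational complexity of understanding binary classifier decisions. *JAIR*, 2021.
- E. Wang, P. Khosravi and G. Van den Broeck. Probabilistic sufficient explanations. *IJCAI*, 2021.
- Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.
- Y. Yang and S. Tokdar. Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.*, 2015.

# Appendix

## A Proofs

### A.1 Preliminaries

Under Assumption 4.2, the density of $X_j$ given any set of other features lies in $[1/B,B]$, because it is an average of full conditional densities. Hence the density $\mu_S$ of $X_S$ lies in $[B^{-|S|},B^{|S|}]$. Changing one coordinate changes $\mu$ by a factor at most $B^2$. The law of $X_{\bar S}$ given $X_S$ again satisfies the assumption.

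Upper bounds in terms of $\delta_n$ are trivial unless $\delta_n$ is below a small constant, so we assume this when proving them.

For lower bounds, fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals 1 on an interval around $1/2$, its *plateau*. For a cube $Q$ of side $h$, let $\varphi_Q$ be the tensor product of copies of $\varphi$, rescaled to $Q$. Its derivatives of order $l$ are $O(h^{-l})$. The functions built below from these bumps, with amplitude $c_0h^\beta$, therefore belong to $\mathcal H^\beta$ when the constant $c_0$ is small. We use the inequalities of Fano and Le Cam as in Tsybakov [2009, Chapter 2].

Call an $h$-box *good* if it has size at most $k$ and its feature set is flat at one of its points.

**Lemma A.1.** Let $f\in\mathcal H^\beta$.

1. At Lebesgue-almost every $x$, every sufficient set is flat.
2. If $f\in\mathcal F_k^\beta$, every point lies in a good $h$-box.
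3. On a good $h$-box $L$, we have $|f-P_L|\le C_0h^\beta$ for a polynomial $P_L$ of degree at most $d$ in the features of $L$.

*Proof.* Let $A_S$ be the set of $u\in[0,1]^S$ for which $f(u,\cdot)$ is constant. For fixed $w,w'$, the function $f(\cdot,w)-f(\cdot,w')$ vanishes on $A_S$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. By induction, all derivatives of this difference up to order $d$ vanish almost everywhere on $A_S$. Taking a countable dense set of pairs $(w,w')$ and using continuity gives item 1.

The set of points that have a flat set of size at most $k$ is closed. For $f\in\mathcal F_k^\beta$ it has full measure, so it is the whole cube. This gives item 2.

For item 3, expand $f(\cdot,w)$ to order $d$ at the flat point. By flatness, the Taylor polynomial does not depend on $w$. ∎

Rounding the coefficients of $P_L$ changes it by $O(1/n)$ on $L$. So if $h$ is small and $h^\beta\ge1/n$, there is a polynomial $g$ with coefficients as in $\mathcal R$ such that
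$$|g|\le2\quad\text{and}\quad|f-g|\le Ch^\beta\quad\text{on }L. \tag{A.1}$$
The same holds on any $h$-box of size at most $2k$ contained in $L$.

**Lemma A.2.** Fix $M$ pairs $(L,g)$, where $L$ is a box and $g$ is measurable with $|g|\le2$ on $L$. For each $L$, let $\hat g_L$ minimize $\sum_i\mathbf 1_L(X^i)(Y^i-g(X^i))^2$ among the functions paired with $L$. For any design, with probability at least $1-2/n$, every $L$ satisfies
$$\|\hat g_L-f\|_L^2\le3\min_g\|g-f\|_L^2+400\log(nM)/n .$$

*Proof.* Put $v=\mathbf 1_L(g-f)^2\le9$ and $Z=\mathbf 1_L[(Y-g)^2-(Y-f)^2]$, with all functions evaluated at $X$. Assumption 4.1 gives $E[e^{\lambda Z}\mid X]\le e^{(\lambda+2\lambda^2)v}$. Take $\lambda=\pm1/100$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $Ee^{\lambda Z}\le e^{(\lambda+12\lambda^2)Ev}$.

By Chernoff's bound and a union bound, with probability at least $1-2/n$ all the sample means satisfy
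$$|\bar Z-Ev|\le\tfrac12Ev+100\log(nM)/n .$$
The claim follows because $\hat g_L$ minimizes $\bar Z$. ∎

### A.2 Proof of Theorem 4.3

Let $\varepsilon=C_0h^\beta$. Call an $h$-box *valid* if $f$ is within $5\varepsilon$, on that box, of a polynomial of degree at most $d$ in its features. Good boxes are valid.

**Claim.** Let $L$ be an $h$-box with features $U$ that is not valid. There is a set $V\subset[p]\setminus U$ with $|V|\le k^2$ that contains a feature of every good box meeting $L$.

Assuming the claim, we grow a tree of boxes from the whole cube. A node is a leaf if it is valid or has size $k$. Any other node $L$ has as children all the boxes $L\cap\{x_j\in I\}$, with $j\in V$ and $I$ dyadic of length $h$. There are at most $(k^2/h)^l$ nodes at depth $l$, and so at most $2(k^2/h)^k$ in all.

The valid leaves cover the cube. Indeed, let $x$ lie in a good box with features $S$. Suppose that we have reached a node containing $x$ with features $U\subset S$. If the node is not valid, then $U\ne S$, so $|U|<k$. The claim gives $j\in V\cap S$, and we move to the child on $j$ that contains $x$. This walk ends at a valid node.

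*Proof of the claim.* For a good box that meets $L$ and has features $S$, call $S\setminus U$ its *petal*. Two $h$-boxes that meet have the same intervals on their common features. So no petal is empty, since otherwise $L$ would lie in that good box and be valid.

Take a maximal family of these boxes with pairwise disjoint petals. If it has at most $k$ members, the union of their petals is the required set $V$. Suppose instead that it contains $L_0,\dots,L_k$. Since the petals are disjoint, there is a point $v\in L\cap L_0\cap\dots\cap L_k$.

If two points of a good box agree on its features, their values under $f$ differ by at most $2\varepsilon$. Let $z\in L$, and take a good box containing $z$. It has at most $k$ features, so they avoid the petal of some $L_a$. Form $z'$ from $z$ by copying the coordinates of $v$ on this petal. Then $|f(z)-f(z')|\le2\varepsilon$.

The points $z'$ and $z''=(z_U,v_{\bar U})$ lie in $L_a$ and agree on its features, so $|f(z')-f(z'')|\le2\varepsilon$. Also $z''\in L_0$. Therefore
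$$|f(z)-P_{L_0}(z_U,v_{\bar U})|\le5\varepsilon\qquad\text{for all }z\in L .$$
Thus $L$ is valid, a contradiction. ∎

### A.3 Proof of Theorem 4.4

**Upper bound.** Put $C_1=10C_0+2$. For dyadic $h\le1$, we partition $\mathcal F_k^\beta$ into $M(h)$ classes of diameter at most $C_1h^\beta$ in the supremum norm. We can take $M(1)=1$.

Consider a class at scale $2h$, and fix a member $f_0$. For each $f$ in the class, record the tree of Section A.2 at scale $h$ and mark its valid leaves. The tree has $O(h^{-k})$ nodes. Only the $O(h^{-(k-1)})$ internal nodes carry a set $V$, and each has at most $(p+1)^{k^2}$ choices. The number of marked trees is therefore at most
$$\exp\big(C(h^{-k}+h^{-(k-1)}\log p)\big).$$

On a valid leaf, the approximating polynomial is within $(5C_0+2^\beta C_1)h^\beta$ of $f_0$. Such polynomials form a set of diameter $O(h^\beta)$ in a normed space of bounded dimension. Split this set into $O(1)$ pieces of diameter at most $h^\beta$, and record the piece used at each valid leaf.

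Two functions with the same record differ by at most $(10C_0+1)h^\beta$ everywhere. Hence
$$\log M(h)\le\log M(2h)+C(h^{-k}+h^{-(k-1)}\log p).$$
Since $k\ge2$, both terms sum geometrically, and $\log M(h)\le C(h^{-k}+h^{-(k-1)}\log p)$.

Let $\tilde f$ be the least squares estimator over one representative of each class. Lemma A.2 gives
$$E\|\tilde f-f\|^2\le C\Big(h^{2\beta}+\frac{h^{-k}+h^{-(k-1)}\log p+\log n}{n}\Big).$$
Choosing $h^{2\beta}$ of order $\psi_n$ proves the upper bound.

**Lower bound.** The functions of $x_1,\dots,x_k$ in $\mathcal H^\beta$ belong to $\mathcal F_k^\beta$. Their minimax risk is at least $cn^{-2\beta/(2\beta+k)}$ [Stone, 1982]. This suffices when $p\le k+2$, so let $p\ge k+3$.

Split $[0,1]^{k-1}$ into cubes $Q$ of side $h=1/m$. Draw independent uniform indices $j_Q\in\{k,\dots,p\}$, and set
$$f(x)=c_0h^\beta\sum_Q\varphi_Q(x_1,\dots,x_{k-1})\,(2x_{j_Q}-1).$$
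Above $Q$, the set $\{1,\dots,k-1,j_Q\}$ is sufficient, so $f\in\mathcal F_k^\beta$.

Changing $j_Q$ changes $f$ only above $Q$, by a squared distance $c_1h^{2\beta+k-1}$. The Kullback–Leibler divergence between the two sample laws is $n/2$ times this distance. Take the least integer $m\ge1$ for which the divergence is at most $\frac14\log(p-k+1)$. Then $h\ge c(\log p/n)^{1/(2\beta+k-1)}$.

By Fano's inequality, any guess of $j_Q$ is wrong with probability at least $1/4$, even given the other indices. Apply this to the hypothesis nearest to the estimator. The expected squared error above $Q$ is then at least $c_1h^{2\beta+k-1}/16$. Summing over the cubes gives $c_1h^{2\beta}/16$. ∎

### A.4 Proof of Theorem 4.5

Call a bounded measurable function $g\ge0$ *$m$-certified* if every $x$ has a set $T$ with $|T|\le m$ such that $g(z)\ge g(x)$ whenever $z_T=x_T$. For these functions, all designs satisfying Assumption 4.2 are comparable.

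**Lemma A.3.** Under Assumption 4.2, an $m$-certified function satisfies
$$B^{-m}Eg(W)\le Eg(X)\le B^mEg(W).$$

Condition on the sample and let $e=\tilde f-f$. Both functions belong to $\mathcal F_k^\beta$, so $e^2$ is $2k$-certified. Define
$$G(x,w)=\max_{S\subset[p]}e(x_S,w_{\bar S})^2 .$$
Take a maximizer $S$ and a certifying set $T$ for $e^2$ at $(x_S,w_{\bar S})$. The same $T$ certifies $G(\cdot,w)$ at $x$. Moreover, a uniform random set $R\subset[p]$ satisfies $R\cap T=S\cap T$ with probability at least $4^{-k}$. Hence
$$G(x,w)\le4^kE_R\,e(x_R,w_{\bar R})^2 .$$
Let $X,W,W'$ be independent, with $W'$ uniform. Two uses of Lemma A.3 give
$$EG(X,W)\le B^{2k}EG(W',W)\le(2B)^{2k}Ee(W)^2\le(2B^2)^{2k}\|e\|^2 .$$
By the triangle inequality,
$$Z(x):=\max_S|\Delta_{\tilde f}(S,x)-\Delta_f(S,x)|\le(EG(x,W))^{1/2}+|e(x)| .$$
Theorem 4.4 now gives item 1.

By Markov's inequality, $Z(X)\le\tau$ with probability at least $1-C\psi_n/\tau^2$. On this event, $\hat{\mathcal S}_\tau(X)$ contains every sufficient set, and each of its members satisfies $\Delta_f(S,X)\le2\tau$. This proves item 3 and the size bound in item 2.

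Finally, $w\mapsto(f(x_S,w)-f(x))^2$ is $k$-certified. Lemma A.3, applied to the conditional law of $X_{\bar S}$, and Markov's inequality give
$$1-SDP_S(x,t)\le B^k\Delta_f(S,x)^2/t .$$
For the value of $\tau$ in item 2, this is at most $1-\pi$ when $\Delta_f(S,x)\le2\tau$. ∎

*Proof of Lemma A.3.* Let $R$ contain each index independently with probability $1/B$.

Start from $W$, independent of $R$, and generate $X_1,\dots,X_p$ in order. Set $X_j=W_j$ if $j\in R$. Otherwise draw $X_j$ from the density $(\mu(\cdot\mid X_{<j})-1/B)/(1-1/B)$. Then $X$ has density $\mu$. A certifying set of $W$ lies in $R$ with probability at least $B^{-m}$, so $E[g(X)\mid W]\ge B^{-m}g(W)$.

Conversely, start from $X$, independent of $R$. Set $W_j=X_j$ if $j\in R$. Otherwise draw $W_j$ from the density $(1-\mu(\cdot\mid X_{<j})/B)/(1-1/B)$. Given $(X_{<j},W_{<j})$, the variable $W_j$ is uniform. So $W$ is uniform on the cube, and $E[g(W)\mid X]\ge B^{-m}g(X)$. ∎

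### A.5 Proof of Theorem 4.6 and Corollary 4.7

Let $r(x)=E(\hat f(x)-f(x))^2\le9$. The first lemma controls $r$ on each box. The second allows these bounds to be added without paying for the number of boxes.

**Lemma A.4.** For every design and every $(L,g)\in\mathcal R$,
$$E[r(X)\mathbf 1_L(X)]\le\|f-g\|_L^2+50\log N/n .$$

**Lemma A.5.** Let $L_1,L_2,\dots$ be a finite list of boxes whose intervals have length at least $2^{-J}$. Put $A_i=L_i\setminus\bigcup_{a<i}L_a$. Under Assumption 4.2,
$$\sum_i\kappa^{-|L_i|}\,\mathrm{vol}(L_i)\,P(X\in A_i)^{1/J}\le1 .$$

List the rules of $\mathcal R$ in increasing order of the quantity minimized in $\rho$. Let $b_i$ be the right side of Lemma A.4 for the $i$th rule. Then $\rho=\kappa^{|L_i|}b_i/\mathrm{vol}(L_i)$ on $A_i$, and the sets $A_i$ partition the cube. Since $b_i\ge9/n$ and $n^{1/J}\le2$,
$$E[r(X)\mathbf 1_{A_i}(X)]\le\min\{9P(X\in A_i),b_i\}\le b_i\Big(\frac{9P(X\in A_i)}{b_i}\Big)^{1/J}\le2b_i\,P(X\in A_i)^{1/J}.$$
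Divide by the value of $\rho$ on $A_i$ and sum. Lemma A.5 gives Theorem 4.6.

For the corollary, let $h$ be the smallest power of two above $\delta_n^{1/(2\beta+k)}$. Then $h^k\ge1/n$. By Lemma A.1, almost every $x$ with $k_f(x)\le k$ lies in a good $h$-box. By (A.1) and $P(X\in L)\le B^k\mathrm{vol}(L)$, such points satisfy
$$\rho(x)\le C\kappa^k(h^{2\beta}+\delta_nh^{-k}).$$
Theorem 4.6 completes the proof. ∎

*Proof of Lemma A.4.* Let $\eta=1/50$. Condition on $X^i$ and the earlier observations. For a rule whose box contains $X^i$, put
$$a=\hat f_i(X^i)-f(X^i),\qquad b=g(X^i)-\hat f_i(X^i),\qquad u=-2\eta ab .$$
Then $|a|\le3$ and $|b|\le4$, so $|u|\le1/2$ and $u^2\le36\eta^2b^2\le(\eta-2\eta^2)b^2$.

The weight of the rule is multiplied by $\exp(\eta(2\xi^ib-2ab-b^2))$. The conditional expectation of this factor is at most
$$\exp\big(u-(\eta-2\eta^2)b^2\big)\le e^{u-u^2}\le1+u .$$
By the definition of $\hat f_i$, the weighted sum of the values $u$ is zero. The total weight is thus a supermartingale, and $Ew_{n+1}(L,g)\le1$.

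Jensen's inequality gives $E\log w_{n+1}(L,g)\le0$, that is,
$$\sum_{i=1}^n\big(E\|\hat f_i-f\|_L^2-\|g-f\|_L^2\big)\le50\log N .$$
The lemma follows by convexity of the square. ∎

*Proof of Lemma A.5.* A *condition* is a pair $(j,I)$, where $I$ is a dyadic interval with $2^{-J}\le|I|\le1/2$. Let $\Lambda_i$ be the set of conditions that define $L_i$, and $\Lambda(X)$ the set of conditions that $X$ satisfies. Let $\Pi_\theta$ be a random set, independent of $X$, that contains each condition independently with probability $1-e^{-\theta|I|}$.

Consider a family $\mathcal G$ of sets of conditions, each using any feature at most once. Say that a set *avoids* $\mathcal G$ if it contains no member of $\mathcal G$. With $\theta=1/(BJ)$, we claim that
$$P(\Lambda(X)\text{ avoids }\mathcal G)\le P(\Pi_\theta\text{ avoids }\mathcal G)\le P(\Pi_{\theta/J}\text{ avoids }\mathcal G)^J. \tag{A.2}$$

For the first inequality, replace the conditions of $\Lambda(X)$ by those of $\Pi_\theta$, one feature at a time, from $j=p$ down to $j=1$. At step $j$, condition on $X_{<j}$ and on the part of $\Pi_\theta$ with features above $j$. If these already contain a member of $\mathcal G$, the replacement changes nothing. Otherwise there is a family $\mathcal I$ of intervals such that avoidance means containing no $(j,I)$ with $I\in\mathcal I$. A point lies in at most $J$ of these intervals. So before the replacement, the probability of avoidance is at most
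$$1-\frac1B\Big|\bigcup_{I\in\mathcal I}I\Big|\le\exp\Big(-\theta\sum_{I\in\mathcal I}|I|\Big),$$
and the right side is its probability after the replacement.

The second inequality holds because $\Pi_\theta$ has the law of the union of $J$ independent copies of $\Pi_{\theta/J}$. If the union avoids $\mathcal G$, so does each copy.

Now let $\mathcal G_i=\{\Lambda_a\setminus\Lambda_i:a<i\}$. If $X\in A_i$, then $\Lambda(X)$ avoids $\mathcal G_i$. Let $F_i$ be the event that $i$ is the first index with $\Lambda_i\subset\Pi_{\theta/J}$. By independence, (A.2), and $1-e^{-u}\ge u/2$ on $[0,1]$,
$$P(F_i)=P(\Lambda_i\subset\Pi_{\theta/J})\,P(\Pi_{\theta/J}\text{ avoids }\mathcal G_i)\ge\kappa^{-|L_i|}\mathrm{vol}(L_i)\,P(X\in A_i)^{1/J}.$$
The events $F_i$ are disjoint, which proves the lemma. ∎

### A.6 Proof of Theorem 4.8

**Upper bound.** We use pairwise comparisons in the manner of Goldenshluger and Lepski [2008]. Take $\mathcal R$ with $s=2k$ and $q=d$. Let $h$ be the smallest power of two above $\delta_n^{1/(2\beta+2k)}$. For $|T|\le2k$, let $L_T$ be the $h$-box with features $T$ that contains $x$. Let $\hat g_T$ be the least squares rule on $L_T$, and put $m_T=\hat g_T(x)$.

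Let $S^*$ be flat at $x$ with $|S^*|\le k$, and let $P$ be its Taylor polynomial. By Lemma A.2 and (A.1), with probability at least $1-2/n$, all $T\supset S^*$ satisfy
$$\|\hat g_T-P\|_{L_T}^2\le C\big(h^{2\beta}\mathrm{vol}(L_T)+\delta_n\big).$$
We have $\mu_T\ge B^{-2k}$, and all norms on polynomials of degree at most $d$ in $2k$ variables are equivalent. So on this event $|m_T-f(x)|\le\varepsilon$ for all such $T$, where $\varepsilon=Ch^\beta$.

Choose $\hat S$ to minimize $\max_{|S'|\le k}|m_{S\cup S'}-m_S|$ over $|S|\le k$. At $S^*$ this criterion is at most $2\varepsilon$. Therefore
$$|m_{\hat S}-f(x)|\le|m_{\hat S}-m_{\hat S\cup S^*}|+\varepsilon\le3\varepsilon .$$
The complementary event adds at most $18/n$ to the risk.

**Lower bound.** Take disjoint sets $S,S'$ of size $k$, and let $h=n^{-1/(2\beta+2k)}$. Let $a(z_S)$ and $b(z_{S'})$ be bumps of width $h$ centered at $x_S$ and $x_{S'}$. Set
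$$f_0=c_0h^\beta(1-a)b,\qquad f_1=c_0h^\beta b .$$
The set $S$ is flat at $x$ for $f_0$, and $S'$ is flat at $x$ for $f_1$. The two values at $x$ differ by $c_0h^\beta$. The divergence between the sample laws is at most $nc_0^2h^{2\beta+2k}/2=c_0^2/2$. Le Cam's inequality concludes the proof. ∎

### A.7 Proof of Theorem 4.9

**Upper bound.** Take $\mathcal R$ and $\hat f$ with $s=k$ and $q=d$. Let $h$ be the smallest power of two above $\delta_n^{1/(4\beta+k)}$, and put $\varepsilon=h^\beta$. For each rule of $\mathcal R$ on an $h$-box, compute
$$T(L,g)=\frac1{n\,\mathrm{vol}(L)}\sum_i\mathbf 1_L(X^i)\big[(Y^i-g(X^i))^2-1\big].$$
Its mean is $\|f-g\|_L^2/\mathrm{vol}(L)$. The $l$th absolute moment of a summand is at most $l!\,C^l\mathrm{vol}(L)$. By Bernstein's inequality, with probability at least $1-2/n$, all these statistics are within
$$C\big(\sqrt{\delta_nh^{-k}}+\delta_nh^{-k}\big)\le C'\varepsilon^2$$
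of their means. We work on this event.

For a large constant $C_2$, return the features of a smallest rule such that
$$x\in L,\qquad T(L,g)\le C_2\varepsilon^2,\qquad|g(x)-\hat f(x)|\le C_2\varepsilon .$$
Return the empty set if there is no such rule.

Suppose that $k_f(x)\le k$ and $|\hat f(x)-f(x)|\le\varepsilon$. For almost every such $x$, Lemma A.1 and (A.1) provide a qualifying rule of size $k_f(x)$. So the returned rule, with features $S$, satisfies
$$|S|\le k_f(x),\qquad\|f-g\|_L^2\le C\varepsilon^2\mathrm{vol}(L),\qquad|g(x)-f(x)|\le C\varepsilon .$$

Let $Q=\prod_{j\in S}I_j$. For each $w$, Taylor's formula shows that $f(\cdot,w)-g$ is within $C\varepsilon$ of a polynomial of degree at most $d$ on $Q$. By equivalence of norms,
$$(f(x_S,w)-g(x_S))^2\le C\varepsilon^2+\frac C{\mathrm{vol}(L)}\int_Q(f(u,w)-g(u))^2\,du .$$
Integrate in $w$ against $\mu(x_S,w)/\mu_S(x_S)$, which is at most $B^{3k}\mu(u,w)$ for every $u$. This gives
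$$E[(f(X)-f(x))^2\mid X_S=x_S]\le C\varepsilon^2 .$$
By Markov's inequality, $SDP_S(x,t)\ge\pi$ for $t\ge C\varepsilon^2/(1-\pi)$.

The failure probability is thus at most $2/n+P(k_f(X)\le k,\ |\hat f(X)-f(X)|>\varepsilon)$. Corollary 4.7 and Markov's inequality give the stated bound.

**Lower bound.** We make the effect of the omitted features resemble extra noise, as in high-dimensional detection problems [Ingster et al., 2010].

Let $D=\lceil3(4\beta+k)\rceil$, and fix an integer $M>(2k+D+2)/\pi$. Choose $\varphi$ with a plateau of length $1-1/M$. Let $m$ be the least multiple of $M$ above $n^{1/(4\beta+k)}$, and put $h=1/m$ and $\varepsilon=c_0h^\beta$.

Write the first $2k+D$ features as three blocks $(u,u',w)$ of sizes $k,k,D$. Split the domain of each block into cubes of side $h$, and set
$$f=\varepsilon\Big(\sum_Qa_Q\varphi_Q(u)\Big)\Big(\sum_{Q'}b_{Q'}\varphi_{Q'}(u')\Big)\Big(\sum_{Q''}\sigma_{Q''}\varphi_{Q''}(w)\Big).$$
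Call a cube of the first or second block *special* if the sum of its grid indices is divisible by $M$. The coefficients $a_Q,b_{Q'}$ are independent fair bits on special cubes and equal 1 elsewhere. The $\sigma_{Q''}$ are independent fair signs.

Fix an instance $x$ whose first $2k+D$ coordinates lie on plateaus and whose cubes $Q,Q'$ are both special. Such instances have probability $(1-1/M)^{2k+D}M^{-2}$. Consider the hypotheses $(a_Q,b_{Q'})=(0,1)$ and $(a_Q,b_{Q'})=(1,0)$. Each has prior probability $1/4$. Under both, $f(x)=0$ and $k_f(x)\le k$.

*Success identifies the hypothesis.* Assume the first one, and let $S$ be a set of size at most $k$ other than the block $u$. Resample the features outside $S$. Since a coordinate of $u$ is resampled, the new coefficient $a$ vanishes with probability at most $1/M$. The same bound holds for $b$, which equals 1 if $S$ is the block $u'$. Some coordinate leaves its plateau with probability at most $(2k+D)/M$. Outside these events $|f|=\varepsilon$. So $SDP_S(x,t)<\pi$ for $t<\varepsilon^2$, and only the block $u$ can succeed. Under the second hypothesis, only the block $u'$ can succeed.

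*The hypotheses are close.* Condition on the other coefficients $a,b$. Two observations share a cube $Q''$ with probability at most $n^2h^D/2\le1/8$. Otherwise, given the design points, the responses are independent with laws
$$G_{\theta_i}=\tfrac12\mathcal N(\theta_i,1)+\tfrac12\mathcal N(-\theta_i,1),\qquad\theta_i=|f(X^i)|\le\varepsilon .$$
We have $\chi^2(G_\theta\,\|\,G_0)=\cosh(\theta^2)-1\le\theta^4$. So the squared Hellinger distance between any two of these laws is at most $4\varepsilon^4$.

The hypotheses give the same $\theta_i$ unless $X^i$ lies above $Q$ or $Q'$, which has probability at most $2h^k$. By subadditivity of the squared Hellinger distance and Jensen's inequality, the total variation distance between the sample laws is at most
$$\tfrac18+(8nh^k\varepsilon^4)^{1/2}\le\tfrac18+\sqrt8\,c_0^2\le\tfrac12$$
for small $c_0$.

Every test between the two hypotheses therefore has average error at least $1/4$. Averaging over $x$ and the prior, the failure probability is at least $(1-1/M)^{2k+D}M^{-2}/8$. Since $\varepsilon^2\ge cn^{-2\beta/(4\beta+k)}$, the proof is complete. ∎

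### A.8 Proof of Theorem 5.1

We use a continuous version of the AND–OR function, which separates degree from certificate complexity [Buhrman and de Wolf, 2002]. Choose integers $a,b$ with $a+b=k+1$ and $ab=K$. Arrange $K$ features in an $a\times b$ array, and define
$$G(y)=\min_{i\le a}\max_{j\le b}\mathrm{dist}(y_{ij},\mathbb Z),\qquad f(x)=h^\beta G(x/h),$$
where $1/h$ is the least integer with $h^{-K}\ge2^{K+1}M$.

Moving one coordinate by $u$ changes $f$ by at most $h^\beta\min(|u|/h,1)\le|u|^\beta$. A minimizing row, together with a maximizing entry of each other row, is a sufficient set of size $a+b-1=k$. So $f\in\mathcal F_k^\beta$.

On $L^2([0,1]^K)$, let $\mathcal D=\prod_j(\mathrm{Id}-E_j)$, where $E_j$ averages over coordinate $j$. This orthogonal projection annihilates every function that omits a variable. We claim that $\mathcal DG\ne0$. Otherwise $G$ would be a sum of continuous functions that each omit a variable, and its alternating sum over $\{0,1/2\}^K$ would vanish. But for $y\in\{0,1\}^K$,
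$$G(y/2)=\tfrac12\prod_i\Big(1-\prod_j(1-y_{ij})\Big),$$
whose alternating sum is $\pm1/2$.

Let $g$ be a combination of $M$ indicators of rectangles. Averaging out the other $p-K$ features preserves this form and does not increase the error, so we take $p=K$. Split the cube into cells of side $h$. On an open cell, the indicator of a rectangle depends on all $K$ variables only if the cell contains one of its vertices. This affects at most $2^KM$ cells, which is at most half of them.

On each remaining cell, the rescaled projection $\mathcal D$ annihilates $g$. The integral of $(f-g)^2$ over that cell is then at least $h^{2\beta+K}\|\mathcal DG\|^2$. Summing gives
$$\|f-g\|^2\ge\tfrac12h^{2\beta}\|\mathcal DG\|^2\ge cM^{-2\beta/K}.\qquad∎$$
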